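# Secure State Estimation Under Sparse Sensor and Actuator Attacks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a noise-free, discrete-time linear time-invariant system in which an adversary controls a fixed but unknown set of at most $r$ actuators and $s$ sensors. Showkatbakhsh, Shoukry, Diggavi and Tabuada proved that the state can be reconstructed, possibly with delay, exactly when the system is $(2r,2s)$-sparse strongly observable. We give a shorter, self-contained proof. Whether attacks on two sets of channels can make two states look alike depends only on the union of those sets, and this yields necessity and sufficiency together. We also show that, for a system of order $n$, the condition makes $n$ samples sufficient, and that without it even the infinite record is insufficient.

## 1 Introduction

A cyber-physical system exchanges commands and measurements over channels that an adversary may take over. Secure state estimation asks when the state can still be recovered, given only a bound on the number of corrupted channels. This paper concerns the proof of the answer for noise-free Linear Time Invariant (LTI) systems.

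For attacks on sensors, Fawzi et al. [4, Proposition 2] characterized the number of correctable attacks by analogy with the minimum distance of a code [5]. They also treated a joint bound on attacked sensors and actuators. Shoukry and Tabuada [9, Theorem III.2] expressed the sensor condition as $2s$-sparse observability, and related it to strong observability [6] by regarding the attack as an unknown input. Chong et al. [3] obtained the continuous-time counterpart. See [1, Section 6.3] for a recent account.

A second group of works studies malicious unknown inputs. Sundaram and Hadjicostis [11] used observability and invertibility matrices, for sets of $2f$ nodes, to recover the initial values in a network with $f$ malicious nodes. Pasqualetti et al. [7] and Sandberg and Teixeira [8] showed that a similar factor of two separates attack identification from attack detection.

Showkatbakhsh et al. [10, Theorem 8] settled the case of separate bounds on actuators and sensors. They first characterize strong observability by identically zero outputs, and then argue twice by contradiction. For sufficiency they subtract two attacked trajectories and track the supports. For necessity they decompose the input and output of a trajectory, assemble two attacks from the pieces, and verify that the data coincide. The proofs of [4, Proposition 2], [9, Theorem III.2] and [8, Theorem 1(ii)] have the same two-part structure.

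The characterization is due to [10], and the factor of two has the same origin here as in all these works. This paper contributes the following:

- We prove both directions at once, by reducing an attack at an unknown location to an attack at a known one. The identity $V_K+V_L=V_{K\cup L}$ between subspaces replaces the support bookkeeping and the construction of attacks. The proof uses no auxiliary lemma and no cited result.
- The reduction preserves the number of samples and holds for every control sequence. It therefore also identifies the smallest possible delay.

Section 2 fixes the model. Section 3 contains the theorem and its complete proof. Section 4 bounds the delay by a classical argument, and Section 5 concludes.

## 2 Problem Definition

### 2.1 Notation

Let $S=(A,B,C,D)$ be a real discrete-time LTI system with $n\ge1$ states, $m$ inputs and $p$ outputs. We call the $m+p$ inputs and outputs its *channels*. For integers $r,s\ge 0$, an *$(r,s)$-set* is a set of channels with at most $r$ inputs and at most $s$ outputs.

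For a set of channels $M$, the subsystem $S_M$ keeps the inputs in $M$ and the outputs outside $M$. It is obtained by deleting the other columns of $B,D$ and the other rows of $C,D$.

For a horizon $\tau\in\{1,2,\dots,\infty\}$, a bold capital letter denotes the stacked samples of a signal at times $0\le t<\tau$. The observability and invertibility matrices, each with $\tau$ block rows, are

$$
\mathcal O=\begin{bmatrix}C\\ CA\\ CA^2\\ \vdots\end{bmatrix},\qquad
\mathcal N=\begin{bmatrix}D&0&0&\cdots\\ CB&D&0&\cdots\\ CAB&CB&D&\cdots\\ \vdots&\vdots&\vdots&\ddots\end{bmatrix}.
$$

Each row has finitely many nonzero entries, so these are linear maps also when $\tau=\infty$.

### 2.2 System and attack model

As in [10], the attacked system is

$$
\begin{aligned}
x(t+1)&=Ax(t)+B\big(u(t)+w(t)\big),\\
y(t)&=Cx(t)+D\big(u(t)+w(t)\big)+a(t).
\end{aligned}\tag{1}
$$

The estimator knows the control $u$ and the measurement $y$, and the adversary chooses $(w,a)$. An *attack on $K$* is any pair $(w,a)$ whose components outside the channel set $K$ vanish at all times.

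**Assumption 1.** The pair $(w,a)$ is an attack on some $(r,s)$-set, which is unknown to the estimator.

Stacking $y,u,w,a$ into $\mathbf Y,\mathbf U,\mathbf W,\mathbf E$ turns (1) into

$$
\mathbf Y=\mathcal Ox(0)+\mathcal N\mathbf U+(\mathcal N\mathbf W+\mathbf E).\tag{2}
$$

The state can be *reconstructed from $\tau$ samples* if some function of $(\mathbf U,\mathbf Y)$ returns $x(0)$ for every initial state, every control, and every attack satisfying Assumption 1. Equivalently, distinct initial states never give the same data. A time shift of an attack on $K$ is again an attack on $K$, so the same function returns $x(t)$ from the window starting at $t$, with delay $\tau-1$.

**Problem 2 (Secure state estimation).** For which systems can the state be reconstructed with bounded delay, that is, from $\tau$ samples for some finite $\tau$?

## 3 Conditions for Secure State Estimation

The next two definitions are Definitions 4 and 7 of [10], in our notation.

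**Definition 3 (Strong observability).** A system is strongly observable if, along each trajectory, some finite initial segment of the output determines the initial state without knowledge of the input.

**Definition 4 (Sparse strong observability).** The system $S$ is $(r,s)$-sparse strongly observable if $S_M$ is strongly observable for every $(r,s)$-set $M$.

In particular, a subsystem with no outputs is not strongly observable. We need no restriction on $r$ and $s$ and no rank condition on the matrices.

**Theorem 5.** *Under Assumption 1, the state of (1) can be reconstructed with bounded delay if and only if $S$ is $(2r,2s)$-sparse strongly observable.*

*Moreover, for each $\tau\le\infty$ the following are equivalent:*

1. *The state can be reconstructed from $\tau$ samples.*
2. *For every $(2r,2s)$-set $M$, the first $\tau$ output samples of $S_M$ always determine its initial state, without knowledge of the input.*

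**Proof.** Fix $\tau$, and let $V_K$ be the set of values of $\mathcal N\mathbf W+\mathbf E$ over all attacks on $K$. It is the image, under one linear map, of the coordinate subspace belonging to $K$. Hence it is a subspace, and $V_K+V_L=V_{K\cup L}$.

For a given control $\mathbf U$, write $x\sim_{K,L}x'$ if the initial state $x$ under some attack on $K$ and the initial state $x'$ under some attack on $L$ give the same $\mathbf Y$. By (2),

$$
x\sim_{K,L}x'\iff \mathcal O(x-x')\in V_K+V_L=V_{K\cup L}.\tag{3}
$$

The relation is therefore unchanged if we replace $\mathbf U$ by $0$ and both $K$ and $L$ by $M=K\cup L$. After this replacement, the outputs in $M$ can be matched at will, and the remaining outputs are those of $S_M$ driven by the actuator attack. So $x\sim_{K,L}x'$ exactly when $S_M$, with suitable inputs, produces the same $\tau$ output samples from $x$ and from $x'$. The unions of two $(r,s)$-sets are precisely the $(2r,2s)$-sets, so statements 1 and 2 are equivalent.

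If statement 2 holds for a finite $\tau$, then each $S_M$ is strongly observable by definition. Conversely, if $S_M$ is strongly observable, the segment length that works for its zero trajectory works for all its trajectories, since two trajectories with equal output segments differ by one whose output segment is zero. The largest of these lengths over the finitely many $M$ gives statement 2 with a finite $\tau$. ∎

**Remark 6.** The bounds $r$ and $s$ were used only to describe the unions. For any nonempty family of admissible channel sets, the same proof shows that reconstruction with bounded delay is possible if and only if $S_{K\cup L}$ is strongly observable for all $K,L$ in the family.

## 4 Delay of the Secure Observer

Theorem 5 solves Problem 2. The observer in [10] uses $n$ samples, while the impossibility argument there concerns infinite records. This section establishes both of these forms of the result. We use a classical fact about output-nulling subspaces, whose proof is the usual feedback construction of geometric control [2, 12].

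**Lemma 7.** *If some input makes the first $n$ output samples of an LTI system of order $n$ vanish from the initial state $z$, then some input makes the whole output vanish from $z$.*

**Proof.** See the Appendix.

**Proposition 8.** *Consider (1) under Assumption 1.*

1. *If $S$ is $(2r,2s)$-sparse strongly observable, the state can be reconstructed from $n$ samples.*
2. *Otherwise there are two distinct initial states and two admissible attacks that give the same measurements at all times, for every control sequence.*

**Proof.** Suppose that two trajectories of some $S_M$, with $M$ a $(2r,2s)$-set, start at distinct states and share their first $n$ output samples. By Lemma 7 applied to their difference, some $z\neq0$ can produce the same infinite output as the zero trajectory. Then $S_M$ is not strongly observable. Under the hypothesis of the first claim no such pair exists, and Theorem 5 with $\tau=n$ proves that claim.

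Under the hypothesis of the second claim, some $S_M$ is not strongly observable. Such a pair of trajectories then exists, and so does $z$. Theorem 5 with $\tau=\infty$ gives two distinct initial states and two admissible attacks with the same infinite record. The term $\mathcal N\mathbf U$ in (2) is common to both records, so they agree for every control. ∎

Thus the condition is the same whether the delay must be at most $n-1$, may depend on the trajectory, or may be infinite. Computing $u(t)$ from past measurements does not help, because the two scenarios in the second claim then generate the same control.

**Remark 9.** When the condition holds, an observer can take $\tau=n$ and search for an $(r,s)$-set $K$ and a vector $\hat x$ such that

$$
\mathbf Y-\mathcal N\mathbf U-\mathcal O\hat x\in V_K .
$$

The true state and attack set form a solution, and by Proposition 8 every solution has $\hat x=x(0)$. This recovers the consistency test of [10, Proposition 11]. We do not address the cost of the search.

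## 5 Conclusion

In a noise-free LTI system, attacks on $K$ and on $L$ can confuse the same pairs of states as attacks on the known set $K\cup L$. Estimation under an attack on a known set is estimation with unknown inputs. These two observations give both directions of the sparse strong observability theorem of [10], at every horizon.

## References

Statement numbers for [1], [4], [8], [9] and [10] refer to the arXiv versions.

[1] L. Ballotta, G. Joseph, W. Abbas, S. M. Fosson, C. R. Murthy, M. Nagahara, A. Olshevsky, K. Poe, and R. Vidal. Sparsity in control problems: Recent trends and open challenges. arXiv:2610.09787, 2026.

[2] G. Basile and G. Marro. Controlled and conditioned invariant subspaces in linear system theory. *Journal of Optimization Theory and Applications*, 3(5):306–315, 1969.

[3] M. S. Chong, M. Wakaiki, and J. P. Hespanha. Observability of linear systems under adversarial attacks. In *American Control Conference*, pages 2439–2444, 2015.

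[4] H. Fawzi, P. Tabuada, and S. Diggavi. Secure estimation and control for cyber-physical systems under adversarial attacks. *IEEE Transactions on Automatic Control*, 59(6):1454–1467, 2014. arXiv:1205.5073.

[5] R. W. Hamming. Error detecting and error correcting codes. *Bell System Technical Journal*, 29(2):147–160, 1950.

[6] M. L. J. Hautus. Strong detectability and observers. *Linear Algebra and its Applications*, 50:353–368, 1983.

[7] F. Pasqualetti, F. Dörfler, and F. Bullo. Attack detection and identification in cyber-physical systems. *IEEE Transactions on Automatic Control*, 58(11):2715–2729, 2013.

[8] H. Sandberg and A. M. H. Teixeira. From control system security indices to attack identifiability. In *Science of Security for Cyber-Physical Systems Workshop*, pages 1–6, 2016. arXiv:1604.05476.

[9] Y. Shoukry and P. Tabuada. Event-triggered state observers for sparse sensor noise/attacks. *IEEE Transactions on Automatic Control*, 61(8):2079–2091, 2016. arXiv:1309.3511.

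[10] M. Showkatbakhsh, Y. Shoukry, S. Diggavi, and P. Tabuada. Securing state estimation under sensor and actuator attacks: Theory and design. arXiv:1904.01869, 2019.

[11] S. Sundaram and C. N. Hadjicostis. Distributed function calculation via linear iterative strategies in the presence of malicious agents. *IEEE Transactions on Automatic Control*, 56(7):1495–1508, 2011.

[12] W. M. Wonham. *Linear Multivariable Control: A Geometric Approach*. Springer, third edition, 1985.

## Appendix

**Proof of Lemma 7.** If $z=0$, use the zero input. Otherwise write $(A,B,C,D)$ for the system, and let $x,u,y$ be the given trajectory, with $x(0)=z$. Let $k\ge1$ be the first index such that

$$
x(k)\in X:=\operatorname{span}\{x(0),\dots,x(k-1)\}.
$$

The vectors $x(0),\dots,x(k-1)$ are independent. Hence $k\le n$, and there is a linear map $F$ on $X$ with $Fx(i)=u(i)$ for $i<k$. For these $i$,

$$
(A+BF)x(i)=x(i+1)\in X,\qquad (C+DF)x(i)=y(i)=0 .
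$$

Starting from $z$, the feedback $u=Fx$ therefore keeps the state in $X$ and the output at zero for all time. ∎
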